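\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ve}{\varepsilon}

\begin{document}
\title{Source Routing and Scheduling from a Single Invariant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit {\em routing} and {\em scheduling} under adversarial packet
injections. The main theorem of Andrews, Fern\'andez, Goel and Zhang
assumes that the packets of each time window can be routed at rate
$r<1$. It states that on-line shortest path routing with exponential
link weights then achieves any prescribed rate $R\in(r,1)$ over longer
windows. We give a short proof of this theorem, for the same protocol
and with the same constants. It uses no linear program and no duality.
The only lemma says that a suitably discounted total weight never grows
from one round to the next.

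The same lemma proves their second result, that packets on admissible
simple paths can be scheduled with polynomial delay by a deterministic,
distributed protocol with a common clock. Here we use a simpler protocol
than theirs, in which each source applies the greedy routing rule to
pairs of links and time frames. It meets their delay bound, and there is
no randomized protocol to analyze or derandomize.
\end{abstract}

\section{Introduction}

A packet network must decide which path each packet takes, and in which
order each link serves the packets that wait for it. The Adversarial
Queueing Model~\cite{BKRSW,AAFKLL} poses these questions in the worst
case. The network has $m$ links, each of which forwards one packet per
step, and an adversary injects the packets. Let $w\ge1$ be an integer
and let $0<r<1$. A choice of paths is {\em $(w,r)$-admissible} if, for
every $\ell\ge w$, no link is used by more than $r\ell$ of the packets
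injected in any $\ell$ consecutive steps. It is {\em weakly
$(w,r)$-admissible} if the bound $rw$ holds for each window in a fixed
partition of time into windows of $w$ steps. All paths in this paper are
simple.

Andrews, Fern\'andez, Goel and Zhang~\cite{AFGZ} showed how to find
admissible paths on-line, and how to schedule packets along them with
polynomial delay. They proved the first result by linear programming
duality and the second by derandomization. We derive both from one
elementary statement, Lemma~\ref{l:greedy}. Our proofs rely on no cited
result.

\subsection{On-line Source Routing}

\paragraph{Our result.}
Suppose that the adversary reveals only sources and destinations, and
that weakly $(w,r)$-admissible paths exist, possibly fractional ones. In
Section~\ref{s:routing} we reprove Theorem~2 of~\cite{AFGZ}: for any
$R\in(r,1)$, their protocol gives each packet one path at the time of
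injection, and these paths are weakly $(tw,R)$-admissible for their
value of $t$. A short variation covers their two protocols with delayed
weight updates.

The idea is to shrink every weight at the end of each window, in
proportion to the load that the adversary was allowed. This removes at
least as much weight as the shortest paths have added, so the total
never exceeds its initial value at the end of a window. The theorem
follows by taking the logarithm of one weight.

\paragraph{Relation to earlier proofs.}
The proof in~\cite{AFGZ}, the only earlier proof of this theorem known
to us, adapts the analysis of Garg and K\"onemann~\cite{GK}. It forms a
concurrent flow program for each window, rewrites the dual as a ratio,
and uses three lemmas to show that a specially chosen initial weight
grows to at most~$1$. We need none of these programs, and the initial
weight plays no role.

The ingredients that remain are classical. We compare each chosen path
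with the adversary's path under later, larger weights, as Aspnes, Azar,
Fiat, Plotkin and Waarts~\cite{AAFPW} did for virtual circuits. (Their
theorem loses a factor $O(\log m)$ in load, so it does not itself keep
the rate below~$1$.) Averaging over a fractional solution that the
algorithm never sees is the principle of Young's oblivious
rounding~\cite{Young}. When all links shrink equally, our invariant is
equivalent to the recurrence in Lemma~4 of~\cite{AFGZ}. Our contribution
is to obtain it directly, in a form that allows unequal shrinking. In
that form it also solves the scheduling problem.

\subsection{Deterministic Scheduling}

When admissible paths are given, the goal is a small delay for every
packet. Theorem~8 of~\cite{AFGZ} gives a deterministic, distributed
protocol with delay $O(w+dm\ve^{-4}\log(2m/\ve))$, where $\ve=1-r$ and
$d\le m$ bounds the number of links on a path. Its proof starts with
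random deadlines, pads small expectations so that a Chernoff bound
applies, takes a union bound, and then removes the randomness by
conditional expectations.

\paragraph{Our result.}
In Section~\ref{s:scheduling} one application of Lemma~\ref{l:greedy}
replaces all of these steps. The model is the same: nodes share a clock
and know the parameters, and packets carry their deadlines. We keep two
ideas from~\cite{AFGZ}, namely that packets are handled in batches and
that each initial link balances its own packets. The resulting protocol
fixes the deadlines of a packet when it is injected, and has delay
$O(w+dm\ve^{-3}\log(2m/\ve))$.

\subsection{Further Related Work}

Initial delays and time frames go back to Leighton, Maggs and
Rao~\cite{LMR}. They were used with random choices for adversarial
injections in~\cite{AAFKLL,SV}. In our scheduling protocol the total
weight is essentially a pessimistic estimator in the sense of
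Raghavan~\cite{Raghavan}, although we never need to interpret it as one.

Neely~\cite{Neely} and Sinha and Modiano~\cite{SM} route along shortest
paths with respect to virtual queue lengths, and argue by Lyapunov
drift. Their rules and guarantees differ from those considered here.
Haeupler et al.~\cite{HPRSZ} give deterministic local schedules with
polylogarithmic overhead for a static set of packets, whose paths come
from a known family of polynomial size.

\section{On-line Source Routing}
\label{s:routing}

Let $E$ be the set of links, and let $P_j$ be the set of paths from the
source of packet $j$ to its destination. Throughout this section we
assume that the injections have a fractional weakly $(w,r)$-admissible
routing. That is, there are probability distributions $y_j$ on $P_j$,
unknown to the protocol, such that
\begin{equation}
\label{eq:feasible}
\sum_{j\text{ in window }i}\ \sum_{p\in P_j:\,e\in p}y_j(p)\le rw
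\qquad\text{for every window $i$ and link $e$.}
\end{equation}
Fix $R\in(r,1)$ and put $\mu=1-(r/R)^{1/3}$. For a weight function $c$
and a set $S$ we write $c(S)=\sum_{u\in S}c(u)$.

\subsection{Routing with Current Weights}

\paragraph{Protocol.}
The protocol of~\cite{AFGZ} groups the windows into {\em phases} of $t$
windows each. When a phase begins, all links receive the same weight
$\delta>0$. Each injected packet takes a path of least weight, and the
weights on that path are at once multiplied by $1+\mu/w$. Ties are
broken arbitrarily.

\begin{theorem}
\label{t:routing}
Assume~\eqref{eq:feasible}. Put $x=r\mu$, and let $t$ be a positive
integer with
\begin{equation}
\label{eq:t}
t\ge\Bigl(\frac{1-x}{x}\Bigr)^2\ln m .
\end{equation}
Then no link is used by more than $twR$ of the packets injected in a
phase. Thus the chosen paths are weakly $(tw,R)$-admissible.
\end{theorem}

The parameters in~\cite{AFGZ} are $\delta=((1-x)/m)^{1/x}$ and
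\[
t=\Bigl\lfloor\frac{1-x}{x}\ln\frac{1-x}{m\delta}\Bigr\rfloor+1
 =\Bigl\lfloor\Bigl(\frac{1-x}{x}\Bigr)^2\ln\frac{m}{1-x}\Bigr\rfloor+1 .
\]
This $t$ satisfies~\eqref{eq:t}, so Theorem~\ref{t:routing} contains
their theorem.

\paragraph{Analysis.}
We state the lemma for an arbitrary finite set $U$ of {\em resources},
since we shall use it twice. Requests arrive in rounds. Request $j$ is a
nonempty family $P_j$ of subsets of $U$, one of which must be chosen.
Round $i$ has a {\em budget} $b_i:U\to[0,b]$. The round is {\em
feasible} if there are probability distributions $y_j$ on $P_j$ with
\[
\sum_{j\text{ in round }i}\ \sum_{p\in P_j:\,u\in p}y_j(p)\le b_i(u)
\qquad\text{for every }u\in U .
\]
Figure~\ref{f:greedy} shows the rule that serves the requests. Its
parameter $\eta>0$ satisfies $\eta b<1$.

\begin{figure}[htb]
\centering
\fbox{\begin{minipage}{0.85\linewidth}
\begin{tabbing}
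\quad\=\qquad\=\qquad\=\kill
\> $c(u)\leftarrow1$ for all $u\in U$\\
\> for each round $i$\\
\>\> for each request $j$ of the round\\
\>\>\> choose $p\in P_j$ with the least $c(p)$\\
\>\>\> $c(u)\leftarrow(1+\eta)\,c(u)$ for all $u\in p$\\
\>\> {\em discount:} $c(u)\leftarrow(1-\eta b_i(u))\,c(u)$ for all $u\in U$
\end{tabbing}
\end{minipage}}
\caption{The discounted greedy rule.}
\label{f:greedy}
\end{figure}

\begin{lemma}
\label{l:greedy}
After any finite sequence of feasible rounds, the number $L(u)$ of
chosen sets that contain $u$ satisfies
\[
L(u)\le(1+\eta)\left(\frac{\sum_i b_i(u)}{1-\eta b}+\frac{\ln|U|}{\eta}\right).
\]
\end{lemma}

\begin{proof}
We claim that no round increases the total weight. Let $\bar c$ denote
the weights just before the discount of round $i$. Request $j$ adds to
the total $\eta$ times the weight of its lightest set. Weights only grow
until the discount, so this amount is at most $\eta\bar c(p)$ for {\em
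every} $p\in P_j$. Hence the requests of the round add at most
\[
\eta\sum_j\sum_{p\in P_j}y_j(p)\,\bar c(p)\ \le\ \sum_{u\in U}\eta\,b_i(u)\,\bar c(u).
\]
The right side is exactly what the discount removes, which proves the
claim.

All weights are positive, so the final weight of $u$ is at most the
initial total:
\[
(1+\eta)^{L(u)}\prod_i\bigl(1-\eta b_i(u)\bigr)\le|U| .
\]
Now take logarithms. The inequality $\ln z\ge1-1/z$ gives
$\ln(1+\eta)\ge\eta/(1+\eta)$ and
$\ln(1-\eta b_i(u))\ge-\eta b_i(u)/(1-\eta b)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:routing}]
Take $U=E$ and $\eta=\mu/w$. Let the rounds be the $t$ windows of a
phase, with all budgets equal to $b=rw$, so that $\eta b=x<1$. The
rounds are feasible by~\eqref{eq:feasible}. Both $\delta$ and the
discounts scale all weights by a common factor, which does not change
the shortest paths. The protocol therefore follows the rule of
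Figure~\ref{f:greedy}.

By~\eqref{eq:t} we have $(\ln m)/\eta\le trw\,x/(1-x)^2$. Since
$\eta\le\mu$ and $x\le\mu$, Lemma~\ref{l:greedy} gives
\begin{equation}
\label{eq:finish}
L(e)\le(1+\mu)\Bigl(\frac{trw}{1-x}+\frac{\ln m}{\eta}\Bigr)
\le\frac{(1+\mu)\,trw}{(1-x)^2}
\le\frac{trw}{(1-\mu)^3}=twR
\end{equation}
for every link $e$.
\end{proof}

\subsection{Routing with Delayed Weights}

The proof of the main theorem is complete. Andrews et al.\ also extend
it to two protocols whose sources see outdated weights, and we treat
these together.

\paragraph{Protocol.}
Fix an integer lag $k\ge1$ and put $\eta=\mu/(kmw)$. Number the windows
of a phase $1,\dots,t$, and let $c_i(e)=\delta$ for $i\le0$. The packets
of window $i$ take shortest paths with respect to $c_{i-k}$. If $N_i(e)$
of them use link $e$, then
\[
c_i(e)=c_{i-1}(e)+\eta N_i(e)\,c_{i-k}(e).
\]
For $k=1$ this is the protocol of Section~2.2 of~\cite{AFGZ}. For $k=2$
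it is the update rule of their Section~2.3, with the index of $c$
shifted by one. As before, their values of $t$ meet the condition of the
following theorem.

\begin{theorem}
\label{t:delayed}
Assume~\eqref{eq:feasible}, and let the positive integer $t$
satisfy~\eqref{eq:t} with $x=r\mu/(km)$. Then the protocol with lag $k$
chooses weakly $(tw,R)$-admissible paths.
\end{theorem}

\begin{proof}
Again $x=\eta rw$. Under $c_{i-k}$, the path $p_j$ chosen for a packet
of window $i$ weighs no more than the $y_j$-average of its paths. Hence
by~\eqref{eq:feasible},
\[
c_i(E)-c_{i-1}(E)=\eta\sum_j c_{i-k}(p_j)\le x\,c_{i-k}(E)\le x\,c_{i-1}(E),
\]
and so $\ln(c_t(e)/\delta)\le\ln m+tx$ for every link $e$.

Summing~\eqref{eq:feasible} over the links shows that a window has at
most $mw$ packets with nonempty paths. Thus $\eta N_i(e)\le\mu/k$ for
all $i$. Each of the at most $k$ updates that lead from $c_{i-k}(e)$ to
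$c_i(e)$ therefore adds at most $(\mu/k)c_{i-k}(e)$. It follows that
$c_i(e)\le(1+\mu)c_{i-k}(e)$, and
\[
\ln\frac{c_i(e)}{c_{i-1}(e)}\ge\frac{c_i(e)-c_{i-1}(e)}{c_i(e)}
\ge\frac{\eta N_i(e)}{1+\mu}.
\]
Summing over $i$ yields $\sum_iN_i(e)\le(1+\mu)(trw+(\ln m)/\eta)$.
This is at most $twR$ by the calculation in~\eqref{eq:finish}.
\end{proof}

\section{Scheduling with Polynomial Delay}
\label{s:scheduling}

Now each packet arrives with a simple path of at most $d\le m$ links,
and these paths are $(w,r)$-admissible. As in~\cite{AFGZ}, the nodes
share a clock and know $m$, $d$, $w$ and $r$. Put
\[
\ve=1-r,\qquad \eta=\ve/3,\qquad F=\lceil d/\eta\rceil,\qquad K=F-d+1,
\]
and let $M$ be any integer with
\begin{equation}
\label{eq:M}
M\ge\max\bigl\{w,\ Fm\ln(mF)/\eta^2\bigr\}.
\end{equation}

\paragraph{Protocol.}
Cut time into intervals of $M$ steps, and cut each interval into $F$
{\em frames} of at least $\lfloor M/F\rfloor$ steps. A {\em slot} of an
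interval is a pair $(e,f)$ of a link and a frame number
$f\in\{1,\dots,F\}$. A packet with path $e_1,\dots,e_\ell$ reserves
slots in the interval after the one in which it is injected. It chooses
one of the $K$ sets
\[
\{(e_1,s+1),\ (e_2,s+2),\ \dots,\ (e_\ell,s+\ell)\},\qquad s=0,\dots,K-1 .
\]

The choice is made at the initial link of the packet. Each link runs a
private copy of the rule in Figure~\ref{f:greedy} for the packets that
start on it, and restarts that copy in every interval. The resources are
the $mF$ slots. Each packet forms a round by itself, with budget $1/K$
on every slot whose link lies on its path, and budget $0$ on all other
slots.

Packets carry their reservations with them. In each step, a link
forwards a waiting packet whose reserved frame for that link comes
earliest in time. Ties are broken by any fixed rule. The protocol is
deterministic, and the copies exchange no information.

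\begin{theorem}
\label{t:scheduling}
Suppose that the paths are simple, have at most $d$ links and are
$(w,r)$-admissible, and that $M$ satisfies~\eqref{eq:M}. Then every
packet is delivered within $2M$ steps of its injection. The least such
$M$ is $O(w+dm\ve^{-3}\log(2m/\ve))$.
\end{theorem}

\paragraph{Analysis.}
We show that no slot is overbooked, and then that all reservations are
kept.

\begin{proof}[Proof of Theorem~\ref{t:scheduling}]
A path does not repeat a link, so each slot lies in at most one of the
$K$ sets of a packet. The uniform distribution on these sets shows that
every round is feasible.

Consider the packets injected in one interval. Let $N_a(e)$ be the
number of them that start on link $a$ and use link $e$. By
Lemma~\ref{l:greedy} with $b=1/K$, the copy at $a$ reserves a slot
$(e,f)$ at most
\[
(1+\eta)\Bigl(\frac{N_a(e)}{K-\eta}+\frac{\ln(mF)}{\eta}\Bigr)
\]
times. We sum this over the $m$ links $a$. Admissibility gives
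$\sum_aN_a(e)\le rM=(1-3\eta)M$. Moreover $K-\eta\ge F-d\ge(1-\eta)F$,
and $m\ln(mF)/\eta\le\eta M/F$ by~\eqref{eq:M}. The number of
reservations for the slot is therefore at most
\[
(1+\eta)\Bigl(\frac{1-3\eta}{1-\eta}+\eta\Bigr)\frac MF
\le(1+\eta)(1-\eta)\frac MF<\frac MF .
\]
Being an integer, it is at most $\lfloor M/F\rfloor$.

We now show, by induction over all frames in order of time, that each
packet crosses each link of its path by the end of the frame it has
reserved there. Suppose that this holds before frame $f$, and consider
the packets that have reserved link $e$ for frame $f$. When the frame
begins, each of them has been injected and has crossed its preceding
link, if there is one. So each is waiting at $e$ or has already crossed
it. All packets with earlier reservations for $e$ have crossed it, so
these packets have priority. There are at most $\lfloor M/F\rfloor$ of
them, and hence all have crossed $e$ when the frame ends.

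Every packet is thus delivered by the end of the interval that follows
its injection.
\end{proof}

\paragraph{Remarks.}
The delay bound in~\cite{AFGZ} is $2M$, for an $M$ that satisfies
\[
M\ge\max\{w,\ (6-3\ve)(d+1)T/\ve\},\qquad T=36m\ve^{-3}\log(2Mm^2).
\]
Such an $M$ has $M\ge FT\ge F$, and hence $T\ge m\ln(mF)/\eta^2$. It
therefore satisfies~\eqref{eq:M}, so Theorem~\ref{t:scheduling} gives
their bound with its constants.

The proof uses admissibility only for the intervals of the protocol. It
thus applies to the weakly $(tw,R)$-admissible paths of
Section~\ref{s:routing}, with $R$ in place of $r$, provided that each
interval consists of whole phases. Under assumption~\eqref{eq:feasible},
and with $d$ the length of the longest simple path, routing and
scheduling together deliver every packet in
$O\bigl(tw+dm(1-R)^{-3}\log(2m/(1-R))\bigr)$ steps.

\section{Conclusions}

The routing and scheduling theorems of~\cite{AFGZ} follow from the same
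invariant. For routing, a round is a window and the fractional solution
is unknown. The budgets are uniform, so the discount does not affect the
protocol. For scheduling, a round is one packet and the fractional
solution is uniform. The discount then adjusts each source to its own
share of each link. We have not revisited the remaining parts
of~\cite{AFGZ}, which concern the transport of control packets,
instability, and rings with parallel links.

\end{document}
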